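# Sizes of *M*-Invariant Dual Subspaces of Large Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a Boolean network (BN) with structure matrix $M$ can be reduced by passing to the smallest $M$-invariant dual subspace generated by some of its nodes. The BN has $n\to\infty$ nodes with a fixed number $K$ of inputs each. First, we prove an entropy inequality that holds for almost every wiring, simultaneously for all update rules and all distributions of the state. Second, for such a wiring and every fixed $T$, a random fraction $\varepsilon$ of the nodes generates, with high probability, a dual system whose number of state variables lies between $(1-e^{-\varepsilon(T+1)})\log_2\operatorname{rank}M^T$ and $\log_2\operatorname{rank}M^T+\varepsilon Tn$, up to $o(n)$. For Kauffman's unbiased random BNs with $m$ output nodes, where $n/\log\log n\ll m\ll n$, this gives a phase transition. The dual system needs $o(n)$ variables if $K\le2$, and at least $(c_K-o(1))n$ variables if $K\ge3$, where $c_K>0$ and $c_K\to1$. Third, on almost every wiring and for all rules, a random fraction $\varepsilon$ of the nodes determines the current state up to an expected fraction $\delta$ of errors, after a number of steps independent of $n$.

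## 1 Introduction

Kauffman (1969) proposed Boolean networks (BNs) with random wiring as models of gene regulation. In the algebraic approach to BNs, the dynamics of an $n$-node network is encoded by a $2^n\times2^n$ structure matrix $M$.

A dual subspace consists of all Boolean functions of some given functions of the state. It is $M$-invariant if it is closed under composition with the dynamics. Cheng, Zhang and Bi (2021) showed that the smallest $M$-invariant dual subspace containing the outputs yields a minimal realization; see also Zhang, Ji and Cheng (2021). Bi, Zhang, Zhang and Zhang (2023) identified $M$-invariant dual subspaces with equitable partitions of the state-transition graph. They also described the structure of the smallest one and related it to observability.

The motivation for this theory is the expectation that the dual system of a large BN is often much smaller than the BN. The results above compute the dual system from a graph with $2^n$ vertices, but they do not say when it is small. Nor does the classical distinction between ordered and chaotic BNs (Derrida and Pomeau, 1986) settle the question. Chaos says that two typical trajectories stay apart. A lower bound on the dual system requires exponentially many trajectories that differ pairwise on the same few nodes. We know of no earlier bound of this kind for Kauffman's model.

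The paper makes three contributions. Each concerns a fixed in-degree $K$ and $n\to\infty$.

First, for almost every wiring, the entropy of the state is at most the sum over the nodes of the entropy of a node given *its own* next few values, up to $o(n)$ (Theorem 1). The rules and the distribution of the state may be chosen after the wiring.

Second, on such a wiring, the dual system generated by a small random fraction of the nodes has, to leading exponential order, as many states as the rank of a high power of $M$ (Theorem 2 and Corollary 1). Thus the reduction removes essentially only what the BN forgets by itself. For Kauffman's unbiased model with $n/\log\log n\ll m\ll n$ output nodes, the dual system has $2^{o(n)}$ states iff $K\le2$. For biased rules, with size measured by entropy, the threshold is exactly the order–chaos line (Theorem 3).

Third, on the same wirings, any fixed positive fraction of randomly chosen nodes supports a finite-memory observer that recovers nearly all of the current state in expectation (Theorem 4).

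Several ingredients have precedents. Sorting the nodes by their time series is the method used by Samuelsson and Troein (2003) to count cycles; see Marcus, Turner, Bunin and Derrida (2026) for recent work on fixed points. Bowen (2010) and Backhausz and Szegedy (2018) connect counting on random regular graphs with entropy. Revealing random coordinates one at a time is an idea used by Montanari (2008). The main new step is the inequality of Theorem 1, with its uniformity over rules and distributions.

Section 2 collects preliminaries. Section 3 proves the inequality and the size estimates. Section 4 treats observers, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Wirings and BNs

Notation:

- $\mathcal D=\{0,1\}$, and $[a;b]$ is the set of integers from $a$ to $b$.
- Logarithms have base 2, and $\operatorname{dist}$ is Hamming distance.
- $K\ge1$ is fixed, and
$$\tau=\left\lfloor\tfrac14\log\log n\right\rfloor,\qquad \eta=(\log n)^{-1/2}.$$
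Thus $\tau\to\infty$ and $\eta\to0$.

A *wiring* is an array $w=(w_{v,i})$ with entries in $[1;n]$, where $v\in[1;n]$ and $i\in[1;K]$. There are $n^{Kn}$ wirings. A BN on $w$ is given by *rules* $f_v:\mathcal D^K\to\mathcal D$:
$$x_v(t+1)=f_v\big(x_{w_{v,1}}(t),\dots,x_{w_{v,K}}(t)\big),\qquad v\in[1;n]. \tag{1}$$
A rule may ignore some of its inputs. We abbreviate (1) as $x(t+1)=F(x(t))$. We write $x_v[s,t]=(x_v(s),\dots,x_v(t))$, and $x_S[s,t]=(x_v[s,t])_{v\in S}$ for a node set $S$.

The structure matrix $M$ maps the unit vector indexed by $x$ to the one indexed by $F(x)$. Hence $\operatorname{rank}M^t=|F^t(\mathcal D^n)|$.

### 2.2 Basic knowledge in information theory

$H$ and $I$ denote Shannon entropy and mutual information. $H_2$ is the binary entropy function, and
$$D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$
We use the chain rule and the following standard facts (Cover and Thomas, 2006; McDiarmid, 1989).

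- **(E1)** If $X$ takes values in a finite set and $g>0$ on that set, then $H(X)+\mathbb E\log g(X)\le\log\sum_xg(x)$.
- **(E2)** If $X'$ is an independent copy of $X$, then $H(X)\ge-\log\Pr(X=X')$.
- **(E3)** The *type* of $a\in\Gamma^n$ is the empirical distribution of its entries. There are at most $(n+1)^{|\Gamma|}$ types.
- **(E4)** If $\theta<b\le b'$, then $\Pr(\operatorname{Bin}(n,b')\le\theta n)\le2^{-nD(\theta\|b)}$.
- **(E5)** Let $g$ be a function of $m$ independent variables, each of which can change $g$ by at most $B$. Then $\Pr(g\le\mathbb Eg-s)\le\exp(-2s^2/(mB^2))$ for $s>0$.

Entropies are always computed for a fixed BN. When the BN is random, they are random variables.

### 2.3 *M*-invariant dual subspaces of BNs

Take the nodes in $S$ as outputs. The smallest $M$-invariant dual subspace containing them is generated by the functions $x(0)\mapsto x_v(t)$ with $v\in S$ and $t\ge0$. Let $\pi_S$ be the corresponding partition of $\mathcal D^n$. Two states lie in the same cell iff they produce the same output sequence, and the cells are the states of the dual system (Bi et al., 2023). Define
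$$\dim(S)=\log|\pi_S|.$$
Any deterministic system that reproduces all output sequences has at least $|\pi_S|$ states. So $\lceil\dim(S)\rceil$ is the least number of Boolean state variables in such a system.

If $x(0)$ is random, $H(\pi_S)$ denotes the entropy of the cell containing $x(0)$. For every $T$,
$$H(x_S[0,T])\le H(\pi_S)\le\dim(S).$$

**Lemma 1.** *For every BN, every $S$ and every $t\ge0$,*
$$\dim(S)\le|S|t+\log\operatorname{rank}M^t,\qquad H(\pi_S)\le|S|t+H(x(t)).$$

*Proof.* The first $t$ outputs and the state $x(t)$ determine the whole output sequence. ∎

## 3 An entropy inequality for a BN and the sizes of its *M*-invariant dual subspaces

In this section we prove the entropy inequality, deduce a converse to Lemma 1, and apply it to Kauffman's model.

### 3.1 Entropy of states and entropy of nodes

**Definition 1.** A wiring is *good* if, for every BN on it, every distribution of $x(0)$ and every $W\in[1;\tau]$,
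$$H(x(0))\le\sum_{v=1}^nH\big(x_v(0)\mid x_v[1,W]\big)+\eta n. \tag{2}$$

**Example 1.** For the cyclic shift $x_v(t+1)=x_{v-1}(t)$, we have $x_v[1,W]=(x_{v-1}(0),\dots,x_{v-W}(0))$. The chain rule gives (2) with error $W$ in place of $\eta n$.

Now consider the BN that exchanges the values of nodes $2i-1$ and $2i$ for each $i$. Here $x_v(2)=x_v(0)$, so (2) fails for $W=2$ and uniform $x(0)$. This BN has $\dim(S)\le2|S|$ although $\operatorname{rank}M^t=2^n$ for all $t$. A converse to Lemma 1 therefore needs a hypothesis.

A general wiring offers no order of the nodes in which to apply the chain rule. We replace the chain rule by a moment bound.

A *predictor* $\kappa_v$ assigns to each $b\in\mathcal D^W$ a probability distribution $\kappa_v(\cdot\mid b)$ on $\mathcal D$. Given rules and predictors for all nodes, put
$$Z(w)=\sum_{x(0)\in\mathcal D^n}\ \prod_{v=1}^n\kappa_v\big(x_v(0)\mid x_v[1,W]\big),$$
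where the trajectory is computed on the wiring $w$.

**Lemma 2.** *Fix $W$, the rules and the predictors, and let $w$ be uniformly random. For every integer $r\ge1$,*
$$\mathbb E\,Z(w)^r\le(n+1)^{2^{r(W+1)}}.$$

*Proof.* Let $\Sigma=\mathcal D^{[0;W]}$. For $a,a^1,\dots,a^K\in\Sigma$, set
$$q_v(a\mid a^1,\dots,a^K)=\kappa_v\big(a(0)\mid a(1),\dots,a(W)\big)$$
if $a(t+1)=f_v(a^1(t),\dots,a^K(t))$ for all $t\in[0;W-1]$, and set $q_v=0$ otherwise. This condition fixes $a(1),\dots,a(W)$ and leaves $a(0)$ free. Hence $q_v(\cdot\mid a^1,\dots,a^K)$ is a probability distribution on $\Sigma$.

An array in $\Sigma^n$ meets the condition at every node iff it is a trajectory. Therefore
$$Z(w)=\sum_{a\in\Sigma^n}\prod_vq_v(a_v\mid a_{w_{v,1}},\dots,a_{w_{v,K}}).$$
Let $\Gamma=\Sigma^r$, and let $\bar q_v$ be the product of $r$ copies of $q_v$. Then
$$Z(w)^r=\sum_{a\in\Gamma^n}\prod_v\bar q_v(a_v\mid a_{w_{v,1}},\dots,a_{w_{v,K}}).$$

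Fix $a\in\Gamma^n$, of type $\mu$. The $v$th factor depends only on the $v$th row of $w$, so the factors are independent. The entries $a_{w_{v,1}},\dots,a_{w_{v,K}}$ are independent with law $\mu$. Thus the $v$th factor has expectation $Q_{v,\mu}(a_v)$, where
$$Q_{v,\mu}(b)=\sum_{b^1,\dots,b^K\in\Gamma}\mu(b^1)\cdots\mu(b^K)\,\bar q_v(b\mid b^1,\dots,b^K)$$
is a probability distribution on $\Gamma$. The arrays of type $\mu$ therefore contribute at most
$$\sum_{a\in\Gamma^n}\prod_vQ_{v,\mu}(a_v)=1$$
to $\mathbb EZ(w)^r$. Now apply (E3). ∎

**Theorem 1.** *For fixed $K$ and all sufficiently large $n$, all but a fraction $2^{-n(\log n)^{1/3}}$ of the wirings are good.*

*Proof.* Put $L=\lceil\log n\rceil$ and $r=\lfloor\log n/(2\tau+2)\rfloor$. Call a predictor *rounded* if all its values lie in $\{1/L,\dots,(L-1)/L\}$.

(1) *A uniform bound on $Z$.* For $W\le\tau$ we have $2^{r(W+1)}\le\sqrt n$. By Lemma 2 and Markov's inequality, each fixed choice of $W$, rules and predictors satisfies
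$$\Pr\big(Z(w)>2^{\eta n/2}\big)\le(n+1)^{\sqrt n}\,2^{-r\eta n/2}.$$
Here $r\eta$ has order $(\log n)^{1/2}/\log\log n$. The number of choices with rounded predictors is at most
$$\tau\,2^{2^Kn}L^{2^\tau n}=2^{O(n(\log n)^{1/4}\log\log n)}.$$
By the union bound, all but a fraction $2^{-n(\log n)^{1/3}}$ of the wirings satisfy $Z(w)\le2^{\eta n/2}$ for all these choices at once.

(2) *Such a wiring is good.* Take any rules, any distribution of $x(0)$ and any $W\in[1;\tau]$. For $s\in[0,1]$, the interval
$$[(1-2/L)s,\ (1-2/L)s+2/L]\subseteq[0,1]$$
has a multiple $s'$ of $1/L$ in its interior. It satisfies $s'\ge(1-2/L)s$ and $1-s'\ge(1-2/L)(1-s)$. Hence there are rounded predictors with
$$\kappa_v(a\mid b)\ge(1-2/L)\Pr\big(x_v(0)=a\mid x_v[1,W]=b\big)$$
whenever the conditional probability is defined. Since $-\log(1-2/L)\le4/L$ for $L\ge4$, (E1) gives
$$\begin{aligned}H(x(0))&\le\log Z(w)-\sum_v\mathbb E\log\kappa_v\big(x_v(0)\mid x_v[1,W]\big)\\&\le\frac{\eta n}2+\frac{4n}L+\sum_vH\big(x_v(0)\mid x_v[1,W]\big).\end{aligned}$$
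Finally, $4/L\le\eta/2$ for large $n$. ∎

**Remark 1.** The exceptional fraction is superexponentially small. Theorem 1 therefore also applies to any random model that gives each wiring probability at most $C^nn^{-Kn}$, with $C$ constant. One example is the uniform model in which every node occurs exactly $K$ times as an input, since there are $(Kn)!/(K!)^n\ge e^{-Kn}n^{Kn}$ such wirings.

### 3.2 Sizes of *M*-invariant dual subspaces

Fix a BN on a good wiring, a distribution of $x(0)$ and a horizon $T$. Let $v_1,v_2,\dots$ be independent uniform nodes, independent of $x(0)$. Put
$$Y_j=\big(v_i,\ x_{v_i}[0,T]\big)_{i\le j},\qquad h(j,t)=H(x(t)\mid Y_j).$$
The function $h$ is nonincreasing in both arguments. The next lemma bounds what one more node reveals.

**Lemma 3.** *If $0\le t\le t+b\le T$ and $b\le\tau$, then*
$$h(j,t)-h(j+1,t)\ \ge\ \frac1n\sum_vH\big(x_v[t,t+b]\mid Y_j\big)\ \ge\ \frac{b+1}n\big(h(j,t+b)-\eta n\big).$$

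*Proof.* The left side equals $\frac1n\sum_vI(x(t);x_v[0,T]\mid Y_j)$. The word $x_v[t,t+b]$ is a function of $x(t)$ and also a function of $x_v[0,T]$. This gives the first inequality.

For $s\in[t;t+b]$, apply (2) with $W=t+b-s$ to the conditional law of $x(s)$ given each value of $Y_j$. This is allowed because (2) holds for every distribution. For $s=t+b$, use subadditivity instead. Averaging over $Y_j$ gives
$$h(j,s)-\eta n\le\sum_vH\big(x_v(s)\mid x_v[s+1,t+b],\,Y_j\big).$$
Sum over $s$. By the chain rule, the right sides add up to $\sum_vH(x_v[t,t+b]\mid Y_j)$. On the left, $h(j,s)\ge h(j,t+b)$. ∎

We pass to node sets by a coupling. Enlarge $\{v_1,\dots,v_m\}$ by uniformly chosen further nodes until it has $m$ elements. The result is a uniformly random $m$-element set $S$, independent of $x(0)$.

**Theorem 2.** *Let $n$ be sufficiently large, and consider any BN on a good wiring. Let $m\in[1;n]$, $\varepsilon=m/n$ and $T\in[0;\tau]$.*

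*(i) For each distribution of $x(0)$, all but a fraction $e^{-\sqrt n}$ of the $m$-element sets $S$ satisfy*
$$H(x_S[0,T])\ge\big(1-e^{-\varepsilon(T+1)}\big)H(x(T))-2\eta n.$$

*(ii) All but a fraction $e^{-\sqrt n}$ of the $m$-element sets $S$ satisfy*
$$\big(1-e^{-\varepsilon(T+1)}\big)\log\operatorname{rank}M^T-2\eta n\ \le\ \dim(S)\ \le\ \log\operatorname{rank}M^T+\varepsilon Tn.$$

*Proof.* (i) Put $I_j=I(x(0);Y_j)=H(x(0))-h(j,0)$ and $A=H(x(T))-\eta n$. We may assume $A>0$, since otherwise the claim is trivial.

As $x(T)$ is a function of $x(0)$, we have $h(j,T)\ge H(x(T))-I_j$. Lemma 3 with $t=0$ and $b=T$ now gives
$$A-I_{j+1}\le\Big(1-\frac{T+1}n\Big)(A-I_j).$$
Since $I_0=0$, it follows that
$$I_m\ge\big(1-e^{-\varepsilon(T+1)}\big)A\ge\big(1-e^{-\varepsilon(T+1)}\big)H(x(T))-\eta n.$$

For fixed nodes $u_1,\dots,u_m$, let $g(u_1,\dots,u_m)$ be the joint entropy of the words $x_{u_i}[0,T]$. Then $I_m=\mathbb Eg(v_1,\dots,v_m)$, and changing one node changes $g$ by at most $T+1$. By (E5),
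$$\Pr(g\le I_m-\eta n)\le\exp\big(-2\eta^2n/(\tau+1)^2\big)\le e^{-\sqrt n}.$$
Under the coupling, $H(x_S[0,T])\ge g(v_1,\dots,v_m)$. This proves (i).

(ii) Choose one preimage under $F^T$ of each point of $F^T(\mathcal D^n)$, and let $x(0)$ be uniform on the chosen states. Then $H(x(T))=\log\operatorname{rank}M^T$, so (i) gives the lower bound. The upper bound is Lemma 1. ∎

The two bounds meet when $\varepsilon$ is small.

**Corollary 1.** *Consider a sequence of BNs on good wirings with $n\to\infty$. Suppose that*
$$\rho_t=\lim_n\frac1n\log\operatorname{rank}M^t$$
*exists for every $t$, as it always does along a subsequence, and put $\rho=\inf_t\rho_t$. For every $\gamma>0$ and every sufficiently small fixed $\varepsilon>0$, a uniformly random set $S$ of $\lceil\varepsilon n\rceil$ nodes satisfies*
$$|\dim(S)-\rho n|\le\gamma n$$
*with probability tending to $1$.*

*Proof.* Choose $t\ge1$ with $\rho_t<\rho+\gamma/2$. If $\varepsilon<\gamma/(4t)$, Lemma 1 gives the upper bound. For the lower bound, choose $T$ with $e^{-\varepsilon(T+1)}<\gamma/2$, and apply Theorem 2(ii) together with $\rho\le\rho_T\le1$. ∎

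### 3.3 Kauffman's random BNs

In Kauffman's model with bias $p\in(0,1)$, the wiring is uniform. Each entry of each truth table equals 1 with probability $p$, independently of everything else. Define
$$\varphi(d)=2p(1-p)\big(1-(1-d)^K\big),\qquad\lambda=\varphi'(0)=2Kp(1-p).$$
The line $\lambda=1$ is the classical boundary between order and chaos. For $\lambda>1$, put
$$c(K,p)=\sup\{D(\theta\|\varphi(\theta)):0<\theta<\varphi(\theta)\}>0.$$
Taking $\theta=K^{-1/2}$ shows that $c(K,1/2)\to1$ as $K\to\infty$.

**Theorem 3.** *Fix $K$ and $p$. Let $S=[1;m]$ with $m=o(n)$, and let $x(0)$ be uniform. The following estimates hold in probability as $n\to\infty$.*

*(i) If $\lambda\le1$, then $H(\pi_S)=o(n)$. If $K\le2$, then also $\dim(S)=o(n)$.*

*(ii) If $\lambda>1$ and $m\log\log n/n\to\infty$, then*
$$\dim(S)\ge H(\pi_S)\ge\big(c(K,p)-o(1)\big)n.$$

*In particular, if $p=1/2$ and $n/\log\log n\ll m\ll n$, the dual system has $2^{o(n)}$ states iff $K\le2$.*

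The entropy statement in (i) has a direct meaning. If $H(\pi_S)\le\gamma^2n$, then by Markov's inequality at most $2^{\gamma n}$ cells cover a fraction $1-\gamma$ of all states.

We prove the two parts separately. In both, $y(t)$ is a second trajectory of the same BN, started from an independent uniform state.

#### 3.3.1 The case $\lambda\le1$

This case follows from Lemma 1 and the recursions of Derrida and Pomeau (1986) and Flyvbjerg (1988).

*Proof of Theorem 3(i).* Fix $t$ and a node $v$, and trace the inputs of $v$ back for $t$ steps. With probability $1-O(1/n)$, all $1+K+\dots+K^t$ nodes encountered are distinct. They then form a tree whose tables and initial values are independent.

Two values of a random table on distinct arguments differ with probability $2p(1-p)$. Induction on this tree gives
$$\Pr(x_v(t)\ne y_v(t))=d_t+o(1),\qquad d_0=\tfrac12,\quad d_{t+1}=\varphi(d_t).$$
For $\lambda\le1$ we have $\varphi(d)<d$ on $(0,1]$, so $d_t\to0$.

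For a fixed BN, let $s_v=\Pr(x_v(t)=1)$. The two trajectories differ at $(v,t)$ with probability $2s_v(1-s_v)$, which lies between $\min(s_v,1-s_v)$ and $1/2$. Hence $H(x_v(t))\le H_2(2s_v(1-s_v))$. By Lemma 1, subadditivity and concavity,
$$\mathbb EH(\pi_S)\le mt+nH_2(d_t+o(1)).$$
Divide by $n$, let $n\to\infty$, and then let $t\to\infty$. This gives $\mathbb EH(\pi_S)=o(n)$.

Now let $K\le2$, which implies $\lambda\le1$. Let $u_t$ be the probability, on the tree, that $x_v(t)$ is a nonconstant function of $x(0)$. If exactly $j$ inputs of a node are nonconstant, they depend on disjoint variables and take all $2^j$ combinations of values. The node is then nonconstant with probability $1-p^{2^j}-(1-p)^{2^j}$. Thus $u_0=1$, and
$$u_{t+1}=\lambda u_t\le u_t/2\quad(K=1),\qquad u_{t+1}=\lambda u_t-\lambda^2u_t^2/8\quad(K=2).$$
In both cases $u_t\to0$. The number of nonconstant coordinates of $F^t$ is at least $\log\operatorname{rank}M^t$. Lemma 1 therefore gives $\mathbb E\dim(S)\le mt+(u_t+o(1))n$, and we conclude as before. ∎

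#### 3.3.2 The case $\lambda>1$

We first show that a chaotic BN retains a fixed fraction of its entropy up to time $\tau$.

**Lemma 4.** *If $\lambda>1$, then $H(x(\tau))\ge(c(K,p)-o(1))n$ in probability.*

*Proof.* Fix $\theta$ with $0<\theta<\varphi(\theta)$. Record the two trajectories as an array in $\Gamma^n$, where $\Gamma=(\mathcal D^2)^{[0;\tau]}$ and the $v$th entry is $(x_v(t),y_v(t))_{t\le\tau}$. Note that $|\Gamma|\le4\sqrt{\log n}$.

For a distribution $\mu$ on $\Gamma$, define a distribution $Q_\mu$ on $\Gamma$ as follows. Draw $K$ independent elements with law $\mu$, and one random table. The two bits at time 0 are independent and uniform. The two bits at time $t+1$ are the values of the table on the two $K$-tuples found at time $t$ in the drawn elements.

Fix $a\in\Gamma^n$, of type $\mu$. The recorded array equals $a$ iff each node has the prescribed initial bits and $a$ satisfies (1) at each node. The condition at $v$ involves only the initial bits, the wiring row and the table of $v$. These $n$ events are independent, so the recorded array equals $a$ with probability $\prod_vQ_\mu(a_v)$.

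Write $d_t(\nu)$ for the probability under $\nu$ that the two bits at time $t$ differ. Then
$$d_0(Q_\mu)=\tfrac12\ge\varphi(\theta),\qquad d_{t+1}(Q_\mu)=\varphi(d_t(\mu)).$$
Suppose $d_\tau(\mu)=0$, and let $t$ be the first time with $d_t(\mu)<\theta$. Since $\varphi$ is increasing, $d_t(Q_\mu)\ge\varphi(\theta)$. Every array of type $\mu$ has fewer than $\theta n$ disagreements at time $t$. By (E4), these arrays have total probability at most $2^{-nD(\theta\|\varphi(\theta))}$.

Summing over types with (E3), we obtain
$$\Pr\big(x(\tau)=y(\tau)\big)\le2^{-nD(\theta\|\varphi(\theta))+o(n)},$$
where the probability includes the choice of the BN. By Markov's inequality, with probability at least $1-1/n$ the collision probability given the BN is at most $n$ times this bound. Apply (E2), and then optimize over $\theta$. ∎

*Proof of Theorem 3(ii).* With probability tending to 1, the wiring is good and the estimate of Lemma 4 holds. Apply Theorem 2(i) with $T=\tau$. Since $\varepsilon(\tau+1)\to\infty$, all but a fraction $e^{-\sqrt n}$ of the $m$-element sets satisfy $H(\pi_S)\ge(c(K,p)-o(1))n$. The model is invariant under relabeling the nodes. Hence the estimate has the same probability for $S=[1;m]$ as for a uniformly random $m$-element set. ∎

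**Remark 2.** Under the hypotheses of (ii), approximate reduction also fails. Take $T+1=\lceil n/m\rceil$, so that $T\le\tau$ for large $n$ and $x_S[0,T]$ has at most $2n$ bits. Suppose a deterministic system with $R$ states, initialized by any function of $x(0)$, predicts these bits with mean error rate at most $\delta\le1/2$. Fano's inequality gives $H(x_S[0,T])\le\log R+2nH_2(\delta)$. Theorem 2(i) and Lemma 4 then yield
$$\log R\ge\big((1-e^{-1})\,c(K,p)-2H_2(\delta)-o(1)\big)n.$$

## 4 Observers from a small fraction of the nodes

Observability asks for the initial state, and reconstructibility asks for the current state (Fornasini and Valcher, 2013). Weiss and Margaliot (2019) found minimum sets of observed nodes for conjunctive BNs. Sun, Ching and Akutsu (2024) used entropy to prove lower bounds, linear in $n$, on the number of nodes needed for observability of AND-OR networks. Liu and Zhu (2026) study observability decompositions. For networks of differential equations, Fiedler, Mochizuki, Kurosawa and Saito (2013) showed that the node sets which determine the long-term dynamics for all admissible nonlinearities are the feedback vertex sets.

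On a random wiring, about $e^{-K}n$ nodes are inputs of no node, and observability requires measuring all of them. We show that an arbitrarily small fraction suffices for approximate reconstruction of the current state.

**Theorem 4.** *Fix $\varepsilon,\delta\in(0,1)$, and put*
$$l=\left\lceil\log\frac4{\varepsilon\delta}\right\rceil,\qquad T=l\left\lceil\frac{4l}\varepsilon\right\rceil.$$
*Let $n$ be sufficiently large in terms of $\varepsilon$ and $\delta$. Consider any BN on a good wiring, and let $S$ be a uniformly random set of $m\ge\varepsilon n$ nodes. There is a map $\mathcal O$, depending on the BN, such that for every fixed initial state and every $t\ge T$,*
$$\mathbb E_S\operatorname{dist}\big(\mathcal O(S,\,x_S[t-T,t]),\ x(t)\big)\le\delta n.$$

*Proof.* It suffices to treat $t=T$, since $x(t-T)$ can be taken as the initial state. Put $b=\lceil4l/\varepsilon\rceil$ and $a=\lfloor m/(2l)\rfloor$. For large $n$,
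$$b\le\tau,\qquad\eta\le\varepsilon\delta/4,\qquad a(b+1)\ge n.$$
In steps (1) and (2), $x(0)$ has an arbitrary distribution, and we use the notation of Section 3.2.

(1) *The conditional entropy of $x(T)$ is small.* Put $g(j,t)=h(j,t)-\eta n$. Suppose $t+b\le T$ and $g(j+a,t+b)>0$. Summing Lemma 3 over $a$ consecutive indices and using monotonicity gives
$$g(j,t)-g(j+a,t)\ge\frac{a(b+1)}n\,g(j+a,t+b)\ge g(j+a,t+b).$$
Hence $g(j,t)\ge2g(j+a,t+b)$. If $g(la,T)>0$, then by monotonicity this applies at each point $(ia,ib)$ with $0\le i<l$. As $g(0,0)\le n$, in all cases
$$h(la,T)\le(2^{-l}+\eta)n\le\varepsilon\delta n/2.$$

(2) *Most coordinates can be guessed.* Put $U_j=\frac1n\sum_vH(x_v(T)\mid Y_j)$, which is nonincreasing in $j$. Lemma 3 for the single time $T$ gives $U_j\le h(j,T)-h(j+1,T)$. Sum over $j\in[la;m-1]$. Since $m-la\ge\varepsilon n/2$, we obtain $U_m\le\delta$. By the coupling of Section 3.2,
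$$\sum_vH\big(x_v(T)\mid S,\ x_S[0,T]\big)\le\delta n.$$
Guess each $x_v(T)$ by its more probable value given $S$ and $x_S[0,T]$. Since $\min(s,1-s)\le H_2(s)/2$, the expected number of wrong guesses is at most $\delta n/2$.

(3) *One map works for every initial state.* Consider the finite zero-sum game in which one player chooses $x(0)$ and the other chooses a map $\mathcal O$. The payoff is the Hamming error averaged over $S$. By step (2), every mixed strategy of the first player has a reply with payoff at most $\delta n/2$. By von Neumann's minimax theorem, some random map has expected error at most $\delta n/2$ for every initial state.

Define $\mathcal O$ as the coordinatewise majority value of this random map. Wherever $\mathcal O$ is wrong, the random map is wrong with probability at least $1/2$. So the expected error at most doubles. ∎

**Remark 3.** The window has length $O(\varepsilon^{-1}\log^2(4/(\varepsilon\delta)))$, and the factor $\varepsilon^{-1}$ is necessary. Indeed, for uniform $x(0)$ and $\delta\le1/2$, any such observer satisfies
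$$H(x(T))\le m(T+1)+nH_2(\delta)$$
by Fano's inequality. For a chaotic Kauffman BN with $m=\lceil\varepsilon n\rceil$ and fixed $T$, Lemma 4 then forces $T+1\ge(c(K,p)-H_2(\delta))/\varepsilon$.

## 5 Conclusions

For fixed in-degree and almost every large wiring, we bounded the entropy of a state by the entropies of the nodes given their own futures, uniformly over rules and distributions. It follows that the smallest $M$-invariant dual subspace generated by a small random fraction of the nodes has, to leading exponential order, as many cells as the rank of a high power of $M$. The same nodes approximately determine the current state. In Kauffman's model with $n/\log\log n\ll m\ll n$ output nodes, the entropy of the dual system changes from $o(n)$ to order $n$ exactly at the order–chaos line.

The results are asymptotic, the error terms decay slowly, and we do not claim that the observer is efficiently computable. Two questions remain open. The first is whether a single node of a chaotic Kauffman BN can generate an exponentially large dual system with probability bounded away from zero. The second is whether $\dim(S)=o(n)$, and not only $H(\pi_S)=o(n)$, for biased rules with $K\ge3$ and $\lambda\le1$.

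## References

Backhausz, Á., & Szegedy, B. (2018). On large-girth regular graphs and random processes on trees. *Random Structures & Algorithms*, 53, 389–416.

Bi, D., Zhang, L., Zhang, K., & Zhang, S. (2023). Structures of $M$-invariant dual subspaces with respect to a Boolean network. arXiv:2301.10961.

Bowen, L. (2010). The ergodic theory of free group actions: entropy and the $f$-invariant. *Groups, Geometry, and Dynamics*, 4, 419–432.

Cheng, D., Zhang, L., & Bi, D. (2021). Invariant subspace approach to Boolean (control) networks. arXiv:2104.08837.

Cover, T. M., & Thomas, J. A. (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Derrida, B., & Pomeau, Y. (1986). Random networks of automata: a simple annealed approximation. *Europhysics Letters*, 1, 45–49.

Fiedler, B., Mochizuki, A., Kurosawa, G., & Saito, D. (2013). Dynamics and control at feedback vertex sets. I. *Journal of Dynamics and Differential Equations*, 25, 563–604.

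Flyvbjerg, H. (1988). An order parameter for networks of automata. *Journal of Physics A*, 21, L955–L960.

Fornasini, E., & Valcher, M. E. (2013). Observability, reconstructibility and state observers of Boolean control networks. *IEEE Transactions on Automatic Control*, 58, 1390–1401.

Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. *Journal of Theoretical Biology*, 22, 437–467.

Liu, M., & Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.

Marcus, S., Turner, A. M., Bunin, G., & Derrida, B. (2026). Fixed points of Boolean networks with sparse connections. arXiv:2603.01008.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385–403.

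Samuelsson, B., & Troein, C. (2003). Superpolynomial growth in the number of attractors in Kauffman networks. *Physical Review Letters*, 90, 098701.

Sun, L., Ching, W.-K., & Akutsu, T. (2024). On the number of observation nodes in Boolean networks. arXiv:2407.18560.

Weiss, E., & Margaliot, M. (2019). A polynomial-time algorithm for solving the minimal observability problem in conjunctive Boolean networks. *IEEE Transactions on Automatic Control*, 64. arXiv:1706.04072.

Zhang, X., Ji, Z., & Cheng, D. (2021). Hidden order of Boolean networks. arXiv:2111.12988.
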